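# Four Domains Are Necessary and Sufficient to Beat Chance on Every Identifiable Linear Gaussian System with Independent Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many domains the principle of independent changes needs in order to give information beyond the Markov equivalence class. We consider causally sufficient linear Gaussian systems with i.i.d. domains. The causal modules are independent of one another, while the parameters within a module may be dependent. With at most three domains, a rule that is never worse than a uniform guess is exactly as accurate as that guess whenever the parameters have densities. This holds for every Markov equivalence class, even with unlimited data per domain. A local version holds when the parameters are known to lie in an arbitrarily small open region. With four domains and $p$ samples per domain, where $p$ is the number of variables, an explicit rule beats chance on every identifiable system. For two variables, we also construct collections of studies that share a causal direction, such that exponentially many studies are needed with three domains each, while polynomially many suffice with four.

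## 1 Introduction

Suppose two variables $X$ and $Y$ are linearly related and unconfounded, and we observe them in several domains. If the noise is Gaussian, no single domain shows which one is the cause. How many domains does it take before the data reliably lean toward the right answer?

When some mechanisms are invariant, very few are needed. Regression invariance can be exploited with two domains [PBM16, GSKZ17]. The mechanism shift score compares domains in pairs under a sparsity assumption [PKS22]. For nonlinear models with invariant structural functions, recent results need two auxiliary domains, under conditions on the noise [Mon25, ML26].

Ghassami, Kiyavash, Huang and Zhang [GKHZ18] study linear systems under a weaker assumption, the principle of independent changes (PIC): all modules may change, provided they do so independently. They report that two domains generally suffice under invariance and that fewer than ten generally suffice without it. The second figure is empirical. Their guarantee for the Identical Boundaries (IB) method is asymptotic in the number of domains. Their Minimal Changes (MC) score, a sum over pairs of domains, separates the directions only if some parameter repeats. Later methods that dispense with invariance also draw on many domains. These include the dependence measure of [HZZ+20] and the causal de Finetti method [GTSH23], which uses two samples per domain and a faithfulness assumption.

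The closest known obstruction is that Wishart laws make the modules independent in all Markov equivalent graphs at once [DL93, GH02]. This concerns non-identifiable systems with unbounded parameters. It does not say what a few domains can achieve on identifiable systems, or on the bounded ones considered in [GKHZ18].

In this paper, we show that the threshold for beating chance on every identifiable system is exactly four domains. The lower bound holds already for bounded parameters. It also shows that no locally bounded score built from pairs or triples of domains can free the MC method from invariance.

The number four is familiar from independence testing. HSIC and squared distance covariance have unbiased estimators of order four [GFT+08, SRB07], and our rule borrows their device of squaring a covariance. Four is also the threshold for quasirandom permutations [KP13] and for certain dependence measures that obey data processing [Kon26]. Lower bounds for independence testing do not settle our question. A causal rule only has to separate two special families of product laws, and in the bounded setting with densities these families are disjoint.

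Section 2 treats two variables. It gives the lower bound in Subsection 2.1, the four-domain method in Subsection 2.2, and the exponential separation in Subsection 2.3. Section 3 treats networks. The proofs are in the appendices.

## 2 Number of Domains for Two Variables

If $X\to Y$, each domain follows
$$X=N_1,\qquad Y=aX+N_2,$$
where the noises are independent, centered and Gaussian, with variances $s_1,s_2>0$. The modules are $\theta_1=s_1$ and $\theta_2=(a,s_2)$. A domain is described by its covariance matrix $\Sigma$, from which regression gives the modules of either direction. The matrices $\Sigma^{(1)},\dots,\Sigma^{(d)}$ of the $d$ domains are drawn independently from an unknown law $P$.

**Definition 1.** *$P$ is an $(X\to Y)$-law if $\theta_1$ and $\theta_2$ are independent under $P$. It is diffuse if, in addition, each module has a Lebesgue density. A diffuse law is regular if its support is a compact set of positive definite matrices. The same terms apply to $Y\to X$.*

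This is PIC as used in [GKHZ18]. As there, $a$ and $s_2$ may be dependent. Under a diffuse law, no parameter is invariant. Every regular law is identifiable, meaning that it satisfies PIC in only one direction (Lemma 4).

A *$d$-domain rule* is a measurable, possibly randomized map from $(\Sigma^{(1)},\dots,\Sigma^{(d)})$ to a direction. Its *accuracy* is the probability that it returns the true direction. A rule can simulate Gaussian samples, so lower bounds for rules hold at every sample size.

**Definition 2** (Fair Rule). *Let $U$ be an open set of covariance matrices. A rule is fair on $U$ if its accuracy is at least $1/2$ for every regular law, of either direction, supported in $U$. It is fair if this holds with no restriction on the support.*

No fixed $d$ gives an accuracy bounded away from $1/2$ over all regular laws (Remark 1). We therefore ask when the accuracy can exceed $1/2$ for each law separately.

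### 2.1 Lower Bound for Three Domains

**Theorem 1.** *Let $d\le 3$.*

*(a) A fair $d$-domain rule has accuracy exactly $1/2$ for every diffuse law.*

*(b) For every open $U$ and $\Sigma_0\in U$, there is a neighborhood $V$ of $\Sigma_0$ such that every $d$-domain rule that is fair on $U$ has accuracy exactly $1/2$ for every diffuse law supported in $V$.*

A method such as IB may well do better than chance with three domains in a particular simulation with continuous parameters. By part (a), it must then do strictly worse than chance on some other bounded, identifiable system. By part (b), known bounds on the parameters do not allow a rule to beat chance throughout their range.

The source of the bound is the following identity, which holds for all functions $f,g$ and real $R$, as expansion shows:
$$(Rf-g)^{\otimes3}+(Rg-f)^{\otimes3}+R(R-1)(f+g)^{\otimes3}=(R-1)(R+1)^2\,(f^{\otimes3}+g^{\otimes3}).\tag{1}$$
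The advantage of a fair three-domain rule over chance is a nonnegative cubic form in the law of each module. It vanishes at Wishart laws. Identity (1) suggests that it also vanishes at mixtures of their module laws, and the proof spreads these zeros to all densities, one module at a time. In part (b), Wishart laws are unavailable because their support is too large. We use concentrated, truncated versions and control the resulting errors.

#### 2.1.1 The Role of Invariance

Densities are essential in the conclusion of Theorem 1. Given two domains, let $n_\to$ and $n_\leftarrow$ count the modules that coincide in the two domains, in each direction. This is the idea of the MC score, applied to whole modules as in [PKS22].

**Proposition 1.** *Return $X\to Y$ with probability $\frac12+\frac14(n_\to-n_\leftarrow)$. Under PIC with an almost surely nonzero coefficient, the accuracy is at least $1/2$. It is larger if the law of the effect module has an atom and the variance of the cause is not constant.*

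### 2.2 Four-Domain Method

We now use only two samples per domain. Let $x,y\in\mathbb R^2$ contain the sampled values of $X$ and $Y$. The usual estimate of $a$ is unsuitable, since its error depends on $x$ and creates dependence even in the causal direction. We remove this effect by mixing in the right amount of the regression residual.

Draw independent standard Gaussians $\Xi\in\mathbb R^2$ and $u\in\mathbb R$, and let $v$ be $u^2$ plus an independent standard exponential variable. These draws are shared by the four domains. In each domain, put $\chi=\mathbb 1[|x|\ge1]$. If $\chi=1$, put
$$c=\frac{u\,x}{|x|^2}+\sqrt{v-\frac{u^2}{|x|^2}}\;\frac{x^\perp}{|x|},$$
where $x^\perp$ is $x$ rotated by a right angle. Otherwise put $c=0$. Let $g=e^{\mathrm i\,\Xi^\top x}$ and $\psi=e^{\mathrm i\,c^\top y}$.

When $\chi=1$, we have $c^\top x=u$ and $|c|^2=v$. The conditional mean of $\psi$ given $(\Sigma,x)$ is then $e^{\mathrm iua-vs_2/2}$, which involves only $\theta_2$. With superscripts denoting domains, define
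$$\hat\Delta_{ee'}=\tfrac14\chi^{(e)}\chi^{(e')}\big(g^{(e)}-g^{(e')}\big)\big(\psi^{(e)}-\psi^{(e')}\big),\qquad \mathcal T_{X\to Y}=\operatorname{Re}\big(\hat\Delta_{12}\overline{\hat\Delta_{34}}\big).\tag{2}$$
Define $\mathcal T_{Y\to X}$ symmetrically. Both lie in $[-1,1]$.

**Theorem 2.** *Return $X\to Y$ with probability $\frac12+\frac18(\mathcal T_{Y\to X}-\mathcal T_{X\to Y})$. This rule has accuracy greater than $1/2$ for every law that satisfies PIC in the true direction only. In particular, this holds for every regular law.*

No moment or faithfulness condition is needed. If PIC holds in both directions, no rule can beat chance in both.

### 2.3 Pooling Studies

A small advantage matters because it accumulates. Suppose independent studies concern the same causal relation, and each study draws its domains from its own law. The pooled domains need not satisfy PIC, but the studies can vote.

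**Theorem 3.** *For every nonempty open $U$ there is $c>0$ with the following property. For all sufficiently large $\lambda$, there are six regular laws for each direction, all supported in $U$, such that (a) and (b) hold when $N$ independent studies share a direction and each uses one of its six laws.*

*(a) With three domains per study and exact covariance matrices, every procedure has accuracy at most $\frac12+Ne^{-c\lambda}$ for some direction and some assignment of laws to studies.*

*(b) With four domains per study and two samples per domain, a majority vote of the rule in Theorem 2 errs with probability at most $\exp(-cN/\lambda^8)$, for both directions and all assignments.*

Part (a) covers every procedure, fair or not, even one that knows the twelve laws.

## 3 Number of Domains for More than Two Variables

For a DAG $G$ on $p$ variables, the module of variable $i$ is $\theta_i=(b_i,s_i)\in\mathbb R^{Pa(i)}\times(0,\infty)$, consisting of its coefficients and its noise variance. Let $\mathcal C$ be a set of at least two Markov equivalent DAGs, such as a nontrivial equivalence class. Its members parametrize the same set $\mathcal M$ of covariance matrices.

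A *$G$-law* is a law on $\mathcal M$ under which the modules of $G$ are mutually independent. Diffuse and regular laws are defined as before. A rule now returns a member of $\mathcal C$, and fairness is defined with $1/|\mathcal C|$ in place of $1/2$.

### 3.1 Lower Bound for Three Domains

**Theorem 4.** *Let $d\le3$.*

*(a) A fair $d$-domain rule has accuracy exactly $1/|\mathcal C|$ for every $G\in\mathcal C$ and every diffuse $G$-law.*

*(b) For every open $U\subseteq\mathcal M$ and $\Sigma_0\in U$, there is a neighborhood $V$ of $\Sigma_0$ in $\mathcal M$ such that every $d$-domain rule that is fair on $U$ has accuracy exactly $1/|\mathcal C|$ for every $G\in\mathcal C$ and every diffuse $G$-law supported in $V$.*

For the class of complete DAGs, this accuracy is $1/p!$. The theorem also limits methods that have many domains but add up scores over pairs or triples of them.

**Corollary 1.** *Let $G\ne G'$ be Markov equivalent. Let $S_G$ and $S_{G'}$ be measurable scores of at most three covariance matrices, bounded on compact sets. Every nonempty open $U\subseteq\mathcal M$ supports a regular law, for one of the two graphs, under which the expected score of the true graph does not exceed that of the other.*

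### 3.2 Four-Domain Structure Learning

Fix an order $\pi$, and label the variables so that $\pi=(1,\dots,p)$. The modules of $\pi$ come from regressing each variable on all its predecessors. Take $p$ samples in each of four domains, and let $x_j\in\mathbb R^p$ contain the values of variable $j$ in a domain. For $j=2,\dots,p$:

1. Draw independent standard Gaussians $\Xi\in\mathbb R^{p\times(j-1)}$ and $u\in\mathbb R^{j-1}$. Let $v$ be $|u|^2$ plus an independent standard exponential variable.
2. In each domain, put $Z=(x_1,\dots,x_{j-1})$ and $\chi=\mathbb 1[Z^\top Z\succeq I]$.
3. If $\chi=1$, choose $c$, measurably in $(Z,u,v)$, with $Z^\top c=u$ and $|c|^2=v$. Otherwise put $c=0$.
4. Put $g=e^{\mathrm i\operatorname{tr}(\Xi^\top Z)}$ and $\psi=e^{\mathrm i\,c^\top x_j}$, and compute the statistic (2).

Step 3 is possible because $Z(Z^\top Z)^{-1}u$ has norm at most $|u|$ and the columns of $Z$ have a nonzero orthogonal complement. Let $\mathcal T_\pi\in[-1,1]$ be the average of the $p-1$ statistics. For $G\in\mathcal C$, let $\mathcal T_G=\mathcal T_\pi$ for a fixed order $\pi$ consistent with $G$. Let $\bar{\mathcal T}$ be the average of $\mathcal T_G$ over $\mathcal C$.

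**Theorem 5.** *(a) For every law on positive definite matrices, $\mathbb E\mathcal T_\pi\ge0$, with equality if and only if the modules of $\pi$ are mutually independent.*

*(b) Return $G$ with probability $\big(1+\frac12(\bar{\mathcal T}-\mathcal T_G)\big)/|\mathcal C|$. The accuracy exceeds $1/|\mathcal C|$ for every $G$-law that fails PIC for at least one member of $\mathcal C$. Every regular $G$-law fails PIC for all other members.*

For regular laws, averaging $\mathcal T_G$ over disjoint quadruples of domains and minimizing over $\mathcal C$ is therefore consistent.

## 4 Conclusion

In linear Gaussian systems with independently changing modules, two domains can exploit invariance. When the modules have densities, a rule that is never worse than chance gains nothing from three domains. Four domains give an advantage on every identifiable system, and the fourth domain can reduce the number of pooled studies from exponential to polynomial.

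The lower bounds require fairness on laws in which the coefficients and noise variance of one module are dependent. We have not determined the threshold when all scalar parameters are assumed mutually independent.

# Appendices

## A Notation and Preliminary Lemmas

Fix $G$ and label the variables in a causal order. Let $r_i\in\mathbb R^p$ equal $1$ at $i$, $-b_i$ on $Pa(i)$, and $0$ elsewhere. Then
$$K:=\Sigma^{-1}=\sum_iK_i,\qquad K_i:=r_ir_i^\top/s_i,\qquad \det\Sigma=\prod_is_i.\tag{3}$$
The vector $\kappa_i=(1/s_i,\,b_i/s_i)$ is another coordinate system for $\theta_i$, of dimension $D_i=1+|Pa(i)|$. For symmetric $A$, put $e_i^A=\exp(-\operatorname{tr}(AK_i))$. This is a function of $\theta_i$ alone.

Up to signs, $\kappa_k$ lists the possibly nonzero entries of row $k$ of $K_k$. Row $k$ of $K_i$ is zero for $i<k$. Hence there is a symmetric matrix $J_k(t)$, linear in $t\in\mathbb R^{D_k}$ and supported on row and column $k$, such that
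$$e_k^{A+J_k(t)}=e_k^A\,e^{\langle t,\kappa_k\rangle},\qquad e_i^{A+J_k(t)}=e_i^A\quad(i<k).\tag{4}$$

A *box* is a product of compact intervals in module coordinates. A box *around* a point contains that point in its interior. The positive constants $c,C$ may change from line to line.

The first lemma is the change of variables behind the priors of [GH02].

**Lemma 1.** *Let $m_i=s_i^{-|Pa(i)|}\,db_i\,ds_i$. The measure $m=\bigotimes_im_i$ on $\mathcal M$ is the same for all $G\in\mathcal C$.*

*Proof.* By [Chi95], Markov equivalent DAGs are connected by reversals of covered edges, that is, edges $i\to j$ with $Pa(j)=Pa(i)\cup\{i\}$. Consider one reversal. Let $a$ be the coefficient of the edge, and let $\beta_i,\beta_j$ be the coefficients on the common parents. Primes denote the parameters after the reversal.

The conditional covariance matrix of variables $i,j$ given the common parents has entries $(s_i,\ as_i,\ a^2s_i+s_j)$. Computing its volume element and its determinant in both parametrizations gives
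$$s_i\,ds_i\,da\,ds_j=s_j'\,ds_j'\,da'\,ds_i',\qquad s_is_j=s_i's_j'.$$
The remaining parameters change by two shears, $\beta_j'=\beta_j+a\beta_i$ and $\beta_i'=\beta_i-a'\beta_j'$, which preserve volume. Dividing the first identity by $(s_is_j)^{|Pa(i)|+1}$ proves the claim. ∎

The next lemma adapts a classical fact: a cubic that is singular at two points vanishes on the line through them.

**Lemma 2.** *Let $Q$ be a bounded symmetric trilinear form on an $L^1$ space. Suppose $Q(f):=Q(f,f,f)\ge0$ for all $f\ge0$.*

*(a) If $f_1,f_2>0$ a.e. and $Q(f_1)=Q(f_2)=0$, then $Q(f_1,f_2,g)=0$ for all $g$.*

*(b) Let $R>1$ and $f_1,f_2,f_3\ge0$. If $f_i\le Rf_j$ and $Q(f_i)\le\delta$ for all $i,j$, then $|Q(f_1,f_2,f_3)|\le13R^2\delta$.*

*Proof.* (a) Suppose $f>0$ and $Q(f)=0$. If $g/f$ is bounded, then $Q(f+\epsilon g)$ has a local minimum at $\epsilon=0$, so $Q(f,f,g)=0$. Such $g$ are dense, so this holds for all $g$. Applying this to $f_1$ and $f_2$ gives $Q(f_1+f_2)=0$. Applying it to $f_1+f_2$ and expanding gives the claim.

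(b) If $f,g\ge0$, $f\le Rg$ and $g\le Rf$, then (1) gives
$$Q(f+g)\le\frac{(R+1)^2}{R}\big(Q(f)+Q(g)\big)\le4R\big(Q(f)+Q(g)\big).$$
Thus $Q(f_i+f_j)\le8R\delta$. Using the same bound with $2R$ gives $Q(f_1+f_2+f_3)\le72R^2\delta$. All these values are nonnegative, so the claim follows from
$$6Q(f_1,f_2,f_3)=Q(f_1+f_2+f_3)-\sum_{i<j}Q(f_i+f_j)+\sum_iQ(f_i).\qquad∎$$

**Lemma 3.** *For every sufficiently small box $B_i$ around a point $\theta_i^0$, there is $C$ with the following property. For all symmetric $A$ and integers $n\ge1$, there are real numbers $c_j$, $j\in\{0,\dots,n\}^{D_i}$, such that*
$$\sup_{B_i}\Big|\frac1{e_i^A}-\sum_jc_je^{\langle j,\kappa_i\rangle}\Big|\le Ce^{C\|A\|}2^{-n},\qquad \sum_j|c_j|\le e^{C(\|A\|+n)}.$$

*Proof.* Put $\xi=\exp(\kappa_i-\kappa_i^0)-1$, coordinatewise. The entries of $K_i$ are rational in $\kappa_i$ with no pole at $\kappa_i^0$. They are therefore holomorphic in $\xi$ near a closed polydisc of some radius $r<1$ centered at $0$. On this polydisc, $|1/e_i^A|\le e^{C\|A\|}$. By Cauchy's estimate, the Taylor coefficient of $\xi^j$ has modulus at most $e^{C\|A\|}r^{-|j|}$.

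Take $B_i$ so small that all coordinates of $\xi$ have modulus at most $r/2$ on it. Discarding the terms in which some exponent exceeds $n$ gives the first bound. Expanding the remaining powers of $\xi$ into exponentials gives the second. ∎

## B Proof of Theorems 1 and 4

Theorem 1 is the case $p=2$ of Theorem 4. We may take $d=3$, since a rule can ignore domains.

Let $h_G(\Sigma^{(1)},\Sigma^{(2)},\Sigma^{(3)})$ be the probability of returning $G$, minus $1/|\mathcal C|$. Then $|h_G|\le1$ and $\sum_Gh_G=0$. For $f_i\in L^1(m_i)$, in the coordinates of $G$, define
$$F_G(f_1,\dots,f_p)=\int h_G\prod_{e=1}^3\prod_{i=1}^pf_i(\theta_i^{(e)})\,dm^{\otimes3}.$$
For probability densities $f_i$, this is the accuracy minus $1/|\mathcal C|$. As a function of $f_k$, it is the cubic form of a symmetric trilinear form with norm at most $\prod_{i\ne k}\|f_i\|_1^3$.

### B.1 Part (a)

We combine Lemma 2(a) with completeness of exponential families, a standard tool for unbiased tests [LR05]. By fairness, scaling and truncation, $F_G\ge0$ whenever all $f_i\ge0$.

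For $A\succ0$, let $f_i^A=s_i^{-2}e_i^A$. This is $m_i$-integrable because $\operatorname{tr}(AK_i)\ge c(1+|b_i|^2)/s_i$. By (3) and Lemma 1, the measure $\prod_if_i^A\,dm$ does not depend on $G$. The numbers $F_G(f_1^A,\dots,f_p^A)$, $G\in\mathcal C$, are thus nonnegative and sum to zero. Hence each is zero.

Fix $G$. We show by downward induction on $k$ that
$$F_G(f_1^A,\dots,f_k^A,g_{k+1},\dots,g_p)=0\quad\text{for all }A\succ0\text{ and all integrable }g_i\ge0.$$
The case $k=p$ has just been proved. Assume the statement for $k$. Fix $A$ and $g_{k+1},\dots,g_p$, and let $Q$ be the form in the $k$-th argument. By (4), the cubic form $Q$ vanishes at the positive functions $f_k^Ae^{\langle t,\kappa_k\rangle}$ for all $t$ near zero.

These functions span a dense subspace of $L^1(m_k)$. Indeed, a bounded function that annihilates all of them is zero a.e., by uniqueness of Laplace transforms. Lemma 2(a) now gives $Q\equiv0$, which is the statement for $k-1$. The case $k=0$ is part (a). ∎

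### B.2 Part (b)

For each $G\in\mathcal C$, let $\theta^0$ be the coordinates of $\Sigma_0$. Fix a box $B^G=\prod_iB_i\subset U$ around $\theta^0$, small enough for Lemma 3. Let $\Gamma_i$ be the submatrix of $\Sigma_0$ on $Pa(i)$. For module values $\theta=(b,s)$ and $\theta'=(b',s')$, put
$$L_i(\theta;\theta')=\log\frac s{s'}+\frac{s'+(b-b')^\top\Gamma_i(b-b')}{s}-1.$$
On $B_i\times B_i$,
$$c|\theta-\theta'|^2\le L_i(\theta;\theta')\le C|\theta-\theta'|^2.\tag{5}$$
By (3),
$$L(\Sigma):=\sum_iL_i(\theta_i;\theta_i^0)=\operatorname{tr}(\Sigma_0K)+\log\frac{\det\Sigma}{\det\Sigma_0}-p.\tag{6}$$
So $L$ does not depend on $G$, and it is positive except at $\Sigma_0$.

Suppose part (b) fails. Since $\mathcal C$ is finite, there are a fixed $G$, a sequence of rules fair on $U$, and diffuse $G$-laws $P_l$ supported within distance $1/l$ of $\theta^0$, such that the $l$-th rule has advantage $\epsilon_l>0$ under $P_l$. We suppress the index $l$ where possible. Constants do not depend on $l$.

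**Step 1: smoothing $P_l$.** For $\theta'\in B_i$, let $q_i(\cdot\mid\theta')$ be the probability density with respect to $m_i$ proportional to $\mathbb 1_{B_i}e^{-\lambda L_i(\cdot\,;\theta')}$. By (5), for $\lambda\ge1$ its normalizing integral is at least $c\lambda^{-D_i/2}$, and
$$q_i(\theta\mid\theta')\le C\lambda^{D_i/2}e^{-c\lambda|\theta-\theta'|^2}.$$
Let $\rho_i$ be the mixture of $q_i(\cdot\mid\theta')$ over the law of $\theta_i$ under $P_l$.

Keep $l$ fixed and large, and let $\lambda\to\infty$. By the last bound, the average of $h_G$ against a product of these kernels converges to $h_G$ at each Lebesgue point. Since $P_l$ is diffuse, dominated convergence gives $F_G(\rho_1,\dots,\rho_p)\to\epsilon_l$. We can therefore choose $\lambda=\lambda_l\ge l$ so large that
$$F_G(\rho_1,\dots,\rho_p)\ge e^{-\lambda/l}.\tag{7}$$

From now on, limits refer to $l\to\infty$. Put $w_i=\mathbb 1_{B_i}e^{-\lambda L_i(\cdot\,;\theta_i^0)}$. We use two terms.

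- A sequence of functions $\phi_i$ is *tame* if $\phi_i=\int e^{\langle t,\kappa_i\rangle}\eta_i(dt)$, where $\eta_i$ is a positive measure of mass at most $e^{o(\lambda)}$, supported in a ball of radius $o(\lambda)$ centered at $0$.
- A sequence of numbers $z$ is *negligible* if $ze^{\alpha}\to0$ for every sequence $\alpha=o(\lambda)$.

The difference $L_i(\theta;\theta')-L_i(\theta;\theta_i^0)$ is affine in $\kappa_i$, with coefficients $O(|\theta'-\theta_i^0|)$. Hence $\rho_i=\phi_iw_i$ with $\phi_i$ tame. We prove the following statement by downward induction on $k$. For $k=0$ it contradicts (7).

> $(H_k)$ For every sequence of symmetric matrices with $\|A\|=o(\lambda)$ and all tame $\phi_{k+1},\dots,\phi_p$, the sequence $F_G(e_1^Aw_1,\dots,e_k^Aw_k,\ \phi_{k+1}w_{k+1},\dots,\phi_pw_p)$ is negligible.

**Step 2: proof of $(H_p)$.** Let $W=e^{-\lambda L-\operatorname{tr}(AK)}m$. For $G'\in\mathcal C$, let
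$$I_{G'}=\int_{(B^{G'})^3}h_{G'}\,dW^{\otimes3}.$$
The quantity in $(H_p)$ is $I_G$. The restriction of $W$ to $B^{G'}$ is a multiple of a regular $G'$-law supported in $U$, so $I_{G'}\ge0$.

Let $B^\cap$ and $B^\cup$ be the intersection and the union of the boxes $B^{G'}$. The first is a neighborhood of $\Sigma_0$ and the second is compact, so $L\ge c$ on $B^\cup\setminus B^\cap$. Therefore
$$W(B^\cup)\le e^{o(\lambda)},\qquad W(B^\cup\setminus B^\cap)\le e^{-c\lambda+o(\lambda)}.$$
The contributions of $(B^\cap)^3$ to $\sum_{G'}I_{G'}$ cancel. Thus $0\le I_G\le\sum_{G'}I_{G'}\le e^{-c\lambda+o(\lambda)}$.

**Step 3: $(H_k)$ implies $(H_{k-1})$.** Fix $A$ with $\|A\|=o(\lambda)$, tame $\phi_k,\dots,\phi_p$, and $\alpha=o(\lambda)$. Let $Q$ be the form in the $k$-th argument, on $L^1(B_k,m_k)$. By fairness, $Q(f)\ge0$ for $f\ge0$. We must show $e^\alpha Q(f)\to0$ for $f=\phi_kw_k$.

Choose $\tau\to\infty$ with $\tau=o(\lambda)$ that exceeds $\alpha$, $\|A\|$, and the radii and logarithmic masses of $\eta_k,\dots,\eta_p$. Then the norm of $Q$ and $\|f\|_1$ are at most $e^{C\tau}$. Put $n=\lceil\sqrt{\tau\lambda}\rceil$, so that $\tau=o(n)$ and $n=o(\lambda)$.

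Let $f_t=e_k^Aw_ke^{\langle t,\kappa_k\rangle}$, so that $f=(1/e_k^A)\int f_t\,\eta_k(dt)$. With the coefficients of Lemma 3, define
$$\tilde f=\sum_jc_j\int f_{t+j}\,\eta_k(dt).$$
That lemma gives $\|f-\tilde f\|_1\le e^{C\tau}2^{-n}$. Consequently,
$$e^\alpha|Q(f)-Q(\tilde f)|\le e^{C\tau}2^{-n}\to0.$$

The function $\tilde f$ is a signed mixture, of total variation at most $e^{Cn}$, of functions $f_t$ with $|t|\le C_0n$ for a constant $C_0$. Let $\delta=\max_{|t|\le C_0n}Q(f_t)$, attained at $t^*$. By (4) and $(H_k)$, applied to $A+J_k(t^*)$, the sequence $\delta$ is negligible.

Any two of these $f_t$ have ratio at most $e^{Cn}$ on $B_k$. Expanding $Q(\tilde f)$ trilinearly and using Lemma 2(b) gives $|Q(\tilde f)|\le e^{Cn}\delta$. Since $\alpha+Cn=o(\lambda)$, we get $e^\alpha Q(\tilde f)\to0$. This completes the induction and the proof. ∎

### B.3 Proof of Corollary 1

Shrink $U$ so that its closure is compact in $\mathcal M$. For small $\epsilon>0$, the quantity $\frac12+\epsilon(S_G-S_{G'})$ lies in $[0,1]$ on $U^3$. Return $G$ with this probability and $G'$ otherwise, and toss a fair coin outside $U^3$. If the corollary failed, this rule would beat chance for every regular law supported in $U$. That contradicts Theorem 4(b) with $\mathcal C=\{G,G'\}$. ∎

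## C Proof of Theorems 2 and 5

We first show that regular laws are identifiable. The idea of examining extreme parameter values comes from the IB method [GKHZ18].

**Lemma 4.** *If $G\ne G'$ are Markov equivalent, no regular $G$-law is a $G'$-law.*

*Proof.* Suppose one is. By Lemma 1 it is regular for both graphs. Its support is the product of the module supports in both coordinate systems.

If a variable is a sink of both graphs, delete it. The remaining graphs are distinct and Markov equivalent, and the marginal law is regular for both. We may thus assume that some sink $j$ of $G$ has a child in $G'$. Let primes refer to $G'$, with $b'_{ji}$ the coefficient of $j\to i$. By (3),
$$\frac1{s_j}=K_{jj}=\frac1{s_j'}+\sum_{i\in Ch'(j)}\frac{(b'_{ji})^2}{s_i'}.$$

Choose $\theta_j^*=(b^*,s^*)$ in the support of $\theta_j$ with $s^*$ minimal. Every point of the support with $\theta_j=\theta_j^*$ maximizes $K_{jj}$. The terms on the right belong to different modules of $G'$, so each is maximal at such a point. These maxima are positive because the modules have densities. Hence $s_j'-s^*$ equals the same positive constant at all such points.

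On the other hand, $s_j'-s^*$ is the residual variance from regressing $b^{*\top}X_{Pa(j)}$ on $X_{Pa'(j)}$. This is a rational function of $(\theta_i)_{i\ne j}$. It is constant on a set of positive measure, and hence everywhere. Yet it doubles when all $s_i$, $i\ne j$, are doubled. This is a contradiction. ∎

**Proof of Theorem 5(a).** Fix $j$ and $\zeta=(\Xi,u,v)$. Given $(\Sigma,Z)$, we have $x_j\sim N(Zb_j,s_jI)$. On the event $\chi=1$,
$$\mathbb E[\psi\mid\Sigma,Z]=\bar\psi(\theta_j):=\exp(\mathrm i\,u^\top b_j-vs_j/2).$$
The mean of $\hat\Delta_{12}$ given $\zeta$ is therefore
$$\Delta_j(\zeta)=\tfrac12\big(\mathbb E[\chi g\bar\psi]\,\mathbb E[\chi]-\mathbb E[\chi g]\,\mathbb E[\chi\bar\psi]\big).\tag{8}$$
Given $\zeta$, the variables $\hat\Delta_{12}$ and $\hat\Delta_{34}$ are independent. Thus
$$\mathbb E\mathcal T_\pi=\frac1{p-1}\sum_{j=2}^p\mathbb E_\zeta|\Delta_j(\zeta)|^2\ge0.$$

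Let $\Sigma_{<j}$ be the covariance matrix of the first $j-1$ variables. It is in bijection with $(\theta_1,\dots,\theta_{j-1})$ and determines the conditional law of $Z$ given $\Sigma$. If the modules are independent, then $\theta_j$ is independent of $Z$, and (8) vanishes.

Conversely, suppose $\mathbb E\mathcal T_\pi=0$. By continuity, (8) vanishes whenever $v>|u|^2$. Fix such $(u,v)$. Since $\mathbb E\chi>0$, we may put $\gamma=\mathbb E[\chi\bar\psi]/\mathbb E\chi$. Then $\mathbb E[\chi g(\bar\psi-\gamma)]=0$ for all $\Xi$. Uniqueness of Fourier transforms gives
$$\mathbb E\Big[(\bar\psi-\gamma)\,(\det\Sigma_{<j})^{-p/2}\exp\big(-\tfrac12\operatorname{tr}(\Sigma_{<j}^{-1}z^\top z)\big)\Big]=0$$
for almost every $z$ with $z^\top z\succ I$. On this set the integrand is uniformly bounded and continuous in $z$, so the identity holds throughout it. The matrices $z^\top z$ fill the open set $\{S:S\succ I\}$. Uniqueness of Laplace transforms now gives $\mathbb E[\bar\psi\mid\Sigma_{<j}]=\gamma$ almost surely.

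For an event $E$ determined by $\Sigma_{<j}$, consider the signed measure $P(\theta_j\in\cdot\,,E)-P(\theta_j\in\cdot)P(E)$. We have shown that its Fourier–Laplace transform vanishes for $v>|u|^2$. For each $u$, analyticity extends this to all $v>0$, so the measure is zero. Hence $\theta_j$ is independent of $(\theta_1,\dots,\theta_{j-1})$ for every $j$. ∎

**Proof of Theorem 5(b).** On $\mathcal M$, the modules of an order consistent with a graph in $\mathcal C$ are the modules of that graph, padded with zeros. Under a $G$-law, part (a) gives $\mathbb E\mathcal T_G=0$, so the accuracy is $(1+\frac12\mathbb E\bar{\mathcal T})/|\mathcal C|$. By part (a) again, $\mathbb E\bar{\mathcal T}>0$ if PIC fails for some member of $\mathcal C$. The last assertion is Lemma 4. Theorem 2 is the case $p=2$. ∎

## D Proof of Theorem 3

**Construction.** Choose $\Sigma_0\in U$ with nonzero correlation. Write the modules of $Y\to X$ as $s_2'=\operatorname{Var}(Y)$ and $(a',s_1')$. By (3),
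$$K_{11}=\frac1{s_1}+\frac{a^2}{s_2}=\frac1{s_1'},\qquad K_{22}=\frac1{s_2}=\frac1{s_2'}+\frac{a'^2}{s_1'}.$$
Choose boxes $B^\to,B^\leftarrow\subset U$ around $\Sigma_0$, one in each coordinate system, on which $K_{11}$ and $K_{22}$ each vary by less than $\log2$. With $L$ as in (6), let $P^\to_{kl}$ and $P^\leftarrow_{kl}$ be the normalized restrictions to these boxes of
$$\exp(-\lambda L+kK_{11}+lK_{22})\,m,\qquad k,l\in\{0,1\}.$$
They are regular laws for their respective directions. Before normalization, the intersection of the boxes has mass at least $c\lambda^{-3/2}$ by (5). Their symmetric difference has mass at most $Ce^{-c\lambda}$. So for large $\lambda$,
$$\mathrm{TV}(P^\to_{kl},P^\leftarrow_{kl})\le e^{-c\lambda}.\tag{9}$$

The laws $P^\to_{k0}$ and $P^\to_{k1}$ give the same law to $s_1$. Their densities for $\theta_2$ have ratio between $1/2$ and $2$. Therefore the six measures
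$$(1-t)P^\to_{k0}+tP^\to_{k1},\qquad k\in\{0,1\},\quad t\in\{-1,\tfrac12,2\},\tag{10}$$
are regular $(X\to Y)$-laws. Symmetrically, the measures $(1-t)P^\leftarrow_{0l}+tP^\leftarrow_{1l}$ are six regular $(Y\to X)$-laws.

**Part (a).** Assign a law to each study independently. Choose $k$, or $l$ for the reverse direction, uniformly. Choose $t=-1,\frac12,2$ with probabilities $\frac1{18},\frac{16}{18},\frac1{18}$. By (1) with $R=2$, the three matrices of a study have joint law
$$\frac14\sum_{k,l}(P^\to_{kl})^{\otimes3}\qquad\text{or}\qquad\frac14\sum_{k,l}(P^\leftarrow_{kl})^{\otimes3},$$
according to the direction. By (9), the two laws of the full data set are within $3Ne^{-c\lambda}$ in total variation. After decreasing $c$, the accuracy averaged over directions and assignments is at most $\frac12+Ne^{-c\lambda}$. Some direction and assignment do no better than this average.

**Part (b).** Consider a law of the form (10); the other direction is symmetric. The accuracy of the rule is $\frac12+\frac18\mathbb E_\zeta|\Delta(\zeta)|^2$, where $\Delta$ is (8) for the order $(Y,X)$.

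By (9), replacing $P^\to_{kl}$ by $P^\leftarrow_{kl}$ in (10) changes $\Delta$ by $O(e^{-c\lambda})$. Write $P^\leftarrow_{kl}=\mu_l\otimes\nu_l$ in the reverse modules, and let $\gamma_\Xi(s)=\mathbb E[\chi g\mid s_2'=s]$. Expanding (8) gives
$$2\Delta=t(1-t)\big[\mu_1(\gamma_\Xi)\mu_0(\gamma_0)-\mu_0(\gamma_\Xi)\mu_1(\gamma_0)\big]\big[\nu_1(\bar\psi)-\nu_0(\bar\psi)\big]+O(e^{-c\lambda}).\tag{11}$$

We have $\mu_1\propto e^{\ell}\mu_0$ with $\ell=1/s_2'$. The density of $\mu_0$ is proportional to $e^{-\lambda L_i}$ times a fixed smooth positive function. Here $L_i$ has a unique interior minimum, with Hessian $H\succ0$ by (5). For smooth $f$, Laplace's method gives
$$\lambda\big(\mu_1(f)-\mu_0(f)\big)=\lambda\,\frac{\operatorname{Cov}_{\mu_0}(f,e^\ell)}{\mu_0(e^\ell)}\longrightarrow\nabla f^\top H^{-1}\nabla\ell,$$
with gradients taken at the minimum. The same formula holds for $\nu_0,\nu_1$, with $\ell=a'^2/s_1'$. In both cases $\nabla\ell\ne0$; in the second, this uses the nonzero correlation of $\Sigma_0$.

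Thus $\lambda$ times the first bracket in (11) converges to a nonzero multiple of $\gamma_0\,\partial_s\gamma_\Xi-\gamma_\Xi\,\partial_s\gamma_0$ at $s=(\Sigma_0)_{22}$. As a function of $\Xi$, this is the Fourier transform of
$$z\mapsto\mathbb 1[|z|\ge1]\,\frac{e^{-|z|^2/(2s)}}{2\pi s}\Big[\gamma_0\Big(\frac{|z|^2}{2s^2}-\frac1s\Big)-\partial_s\gamma_0\Big].$$
This function is not zero a.e., so its transform is nonzero on a nonempty open set.

Likewise, $\lambda$ times the second bracket converges to $\bar\psi\cdot(\mathrm iuz_1-vz_2/2)$, with $\bar\psi$ evaluated at $\Sigma_0$. Here $(z_1,z_2)=H^{-1}\nabla\ell$ is real and nonzero, so the limit is nonzero whenever $u\ne0$.

Hence $\lambda^2\Delta(\zeta)$ has a nonzero limit on a set of $\zeta$ of positive probability. By Fatou's lemma, $\liminf\lambda^4\,\mathbb E_\zeta|\Delta|^2>0$. For large $\lambda$, each study therefore votes correctly with probability at least $\frac12+c\lambda^{-4}$. Hoeffding's inequality completes the proof. ∎

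**Remark 1.** *By (9), every $d$-domain rule has accuracy at most $\frac12+de^{-c\lambda}$ on one of the regular laws $P^\to_{00}$ and $P^\leftarrow_{00}$. Letting $\lambda\to\infty$ shows that no fixed number of domains gives a uniform advantage, even within $U$.*

## E Proof of Proposition 1

Assume $X\to Y$. For a random element $W$, let $\operatorname{col}(W)=\sum_wP(W=w)^2$ be the probability that two independent copies $W,\tilde W$ coincide. If $f$ and $\tilde f$ are injective, the Cauchy–Schwarz inequality gives
$$P\big(f(W)=\tilde f(\tilde W)\big)\le\operatorname{col}(W).$$
Given $\theta_2$, the variance $s_2'=a^2s_1+s_2$ is injective in $s_1$. Conditioning on $\theta_2$ in both domains gives $\operatorname{col}(s_2')\le\operatorname{col}(s_1)$.

The module $(a',s_1')$ is in bijection with
$$(K_{11},K_{12})=(1/s_1,\,0)+W,\qquad W=(a^2/s_2,\,-a/s_2).$$
Since $a\ne0$, the vector $W$ is injective in $\theta_2$. Conditioning on $s_1$ in both domains gives $\operatorname{col}(a',s_1')\le\operatorname{col}(\theta_2)$. Adding the two inequalities gives $\mathbb En_\leftarrow\le\mathbb En_\to$.

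Finally, suppose $\theta_2$ has an atom. The nonzero summable function $w\mapsto P(W=w)$ cannot equal a nontrivial translate of itself. The Cauchy–Schwarz inequality for $W$ is therefore strict whenever the two values of $s_1$ differ. If $s_1$ is not constant, this happens with positive probability, so $\mathbb En_\leftarrow<\mathbb En_\to$. ∎
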